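# Holonomic Designs and Root-n Inference for Partially Linear Single- and Multiple-Index Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We ask which covariate distributions permit root-$n$ inference in a partially linear index model when the link is unknown and all covariates are measured with error. A density is *holonomic* if, piecewise, it solves linear differential equations with polynomial coefficients in every direction. Finite mixtures and truncations of normal, skew-normal, gamma, beta and uniform laws are examples. We construct one estimator that is root-$n$ consistent, asymptotically normal and selects the right variables at every fixed holonomic design, without being told the design. It requires moment conditions, a nondegenerate $C^1$ link, and either a known error law or two replicates. We also prove converses for known bounded designs and normal errors of standard deviation $\sigma$. For almost every index, the asymptotic local minimax error has order $\sigma^{d^*}/\sqrt n$ for $\sigma\ge1$, where $d^*$ is the degree of the polynomial instruments needed. With independent covariates and no linear part, $d^*$ is finite if and only if the design is holonomic. For a Baire-generic smooth design, locally uniform root-$n$ estimation is impossible.

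**Keywords:**

- *index model; measurement error; holonomic function; Stein operator; variable selection; oracle property*

**AMS Subject Classification:**

- 62G05, 62G20, 62F12.

## 1. INTRODUCTION

Index models allow a nonlinear regression function while keeping its nonparametric part low-dimensional. We consider

$$Y=g(\Theta^\top X)+Z^\top\beta+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, the link $g$ is unknown, and $\Theta$ is a $p\times r$ matrix of known rank $r<p$. The dimensions are fixed. The case $r=1$ is the partially linear single-index model of Carroll et al (1997).

Only the column space of $\Theta$ can be identified. We call the lexicographically first set $I$ of $r$ independent rows the *pivots*, and normalize the submatrix $\Theta_I$ to be the identity. For $r=1$, division by $\|\Theta\|$ gives the usual unit vector. In place of the covariates we observe

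$$W=X+U,\qquad T=Z+V,\tag{1.2}$$

where $(U,V)$ has mean zero and is independent of $(X,Z,Y)$.

Errors in $Z$ alone were treated by Liang and Wang (2005). Errors inside the link are much harder: with normal errors, a regression function of finite smoothness can be estimated only at a logarithmic rate (Fan and Truong, 1993). The question is whether $\Theta$ and $\beta$ can escape this rate.

Yang et al (2019) and Lin et al (2022) approached it with the SIMEX method of Cook and Stefanski (1994). Wang and Zhang (to appear), whose paper is our starting point, added the SCAD penalty of Fan and Li (2001). They state root-$n$ consistency and an oracle property for $r=1$, and leave multiple indices open. Their theorems assume that the SIMEX extrapolation function is exact, although that function depends on the unknown link and covariate distribution.

Other approaches need other restrictions. Carroll and Li (1992) rely on linear conditional means, as in elliptical designs. The invariance law of Li and Yin (2007) is exact for normal covariates and errors, and approximate in general. Dong et al (2021) obtain root-$n$ average derivatives by deconvolution, under conditions that tie the smoothness of the model to that of the error. Evdokimov and Zeleneev (2023) use asymptotics in which the error is small.

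We show that an algebraic property of the covariate density, holonomicity, makes exact root-$n$ inference possible.

1. For every holonomic design and every nondegenerate $C^1$ link, $(\Theta,\beta)$ solves nondegenerate moment equations that do not involve the link (Theorem 2.1).
2. These equations can be learned from the contaminated data, given exponential moments and either the error law or two replicates. This yields root-$n$ normality and the oracle property at every parameter value, for any number of indices (Theorem 2.2). Off an algebraic set of indices, the unpenalized estimator is root-$n$ consistent uniformly over an $L^2$ neighbourhood of merely measurable links (Theorem 2.3).
3. For known bounded designs, normal errors and almost every index, we find how the local minimax error grows with the noise level. With independent covariates and $q=0$, the growth is polynomial exactly for holonomic designs (Theorem 2.4).
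4. Smoothness cannot replace holonomicity, even when the design is known (Theorem 2.5).

Unlike Wang and Zhang, we do not assume that $\varepsilon$ has constant conditional variance, and our lower bounds use this freedom. In general we need more information about the measurement error than its covariance. For their simulation design the variances suffice (Section 4).

Several ingredients come from earlier work. Stoker (1986) and Yang et al (2017) estimate indices through score identities when there is no measurement error. Holonomic, or D-finite, functions are studied by Lipshitz (1989), and Azmoodeh et al (2022) relate them to polynomial Stein operators. Batenkov (2009) and Bréhard et al (2019) recover annihilating operators from moments; our treatment of boundaries extends Batenkov's. Removing a nuisance function by moment restrictions is in the spirit of Bonhomme (2012). That the first informative moment governs the cost of large noise is known from multi-reference alignment (Bandeira et al, 2020). To our knowledge, the role of holonomicity in measurement error regression, the nondegeneracy result and the converse are new.

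Section 2 gives the method and the theorems, Section 3 the algorithm, and Section 4 examples. Section 5 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY AND ASYMPTOTIC PROPERTIES

Put $k=p+q$, $L=(X,Z)$, $N=(U,V)$ and $D=L+N$. The density $f$ of $L$ is the *design*, and $m(L)=E(Y\mid L)$. For $x\in\mathbb R^k$, the expression $\Theta^\top x$ uses the first $p$ coordinates, and $z$ denotes the last $q$.

### 2.1. Methods

**Definition 2.1.** A function $f$ on $\mathbb R^k$, defined up to null sets, is *holonomic* if two conditions hold. It is $C^\infty$ on $\{P\ne0\}$ for some nonzero polynomial $P$. Its partial derivatives of all orders there span a finite-dimensional vector space over the field of rational functions.

Examples are indicators of sets defined by polynomial inequalities, exponentials of rational functions, real powers $|Q|^a$ of polynomials, and the normal distribution function of a linear form. By the Leibniz and chain rules, the class is closed under sums, products and invertible affine changes of variable. It therefore contains the laws named in the abstract, as well as Dirichlet laws, histograms and spline densities. The covariates may be dependent, and the density may be skewed, multimodal or discontinuous.

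**Latent moments.** Let $F(\xi)=Ee^{\xi^\top L}$ and $F_Y(\xi)=EYe^{\xi^\top L}$. Let $\hat M$ and $\hat M_Y$ be the sample means of $e^{\xi^\top D}$ and $Ye^{\xi^\top D}$. We allow three kinds of side information.

(a) The law of $N$ is known. Put $\hat F=\hat M/Ee^{\xi^\top N}$.

(b) The law of $N$ is unknown, but there is a second reading $D'=L+N'$, where $N'$ is a copy of $N$ independent of $(L,Y,N)$. Let $\hat M_j$ be the sample mean of $D_j'e^{\xi^\top D}$. Since $E\hat M_j/E\hat M=\partial_j\log F$, we follow Kotlarski (1967) and put

$$\hat F(\xi)=\exp\int_0^1\sum_j\xi_j\,(\hat M_j/\hat M)(u\xi)\,du .$$

(c) The law of $N$ is unknown, but $f$ is known. Put $\hat F=F$.

In each case let $\hat F_Y=\hat M_Y\hat F/\hat M$. For multi-indices $a$ define

$$\hat E L^a=\partial^a\hat F(0),\qquad \hat E\,YL^a=\partial^a\hat F_Y(0),\tag{2.1}$$

and extend $\hat E$ linearly. For normal errors in case (a), this is SIMEX applied to moments, for which the extrapolant is a polynomial.

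**Stein operators.** A differential operator $B$ with polynomial coefficients is *Stein* if $E\,(Bh)(L)=0$ for every polynomial $h$. Define two elements of $\ell^2$ by

$$\mu(B)=\Big(\frac{E\,(Bx^a)(L)}{(a!)^2}\Big)_a,\qquad \nu(B)=\Big(\frac{E\,Y(Bx^a)(L)}{(a!)^2}\Big)_a .\tag{2.2}$$

Thus $B$ is Stein exactly when $\mu(B)=0$. Replacing $E$ by $\hat E$ gives $\hat\mu$ and $\hat\nu$.

Fix a set $I=\{l_1<\dots<l_r\}$ for which $\Theta_I$ is invertible, normalize $\Theta_I$ to the identity, and fix $j\notin I$. If $j\le p$, put

$$w(t)=e_j-\sum_{i=1}^r t_ie_{l_i},\qquad t\in\mathbb R^r .$$

Let $t_0$ be row $j$ of $\Theta$. Then $\Theta^\top w(t)=t_0-t$, so $m$ is constant along $w(t_0)$. If $j>p$, put $w=e_j$ and omit the variable $t$.

A *symbol* is a polynomial $C(x,t,\zeta)=\sum_ic_i(x,t)\zeta^i$. It defines the operators

$$C_t=\sum_ic_i(x,t)\,\partial_{w(t)}^{\,i}.$$

We write $C'=\partial C/\partial\zeta$, and call $C$ a *Stein symbol* if $C_t$ is Stein for every $t$. Monomials in $(x,t,\zeta)$ are ordered by total degree and then lexicographically. Our criterion is the following polynomial in $t$:

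$$J_C(t)=\|\mu(C_t)\|^2+\|\nu(C_t)\|^2 .\tag{2.3}$$

A zero of $J_C$ is *nondegenerate* if the Hessian there is positive definite.

The method learns the simplest Stein symbol from the data and estimates $t_0$ by a nondegenerate zero of (2.3). A slowly converging pilot estimator serves only to choose among finitely many such zeros.

### 2.2. Properties

Let $\Theta_0,\beta_0,m_0$ be the true values, $g$ the true link, and $S=\Theta_0^\top X$. The observations are independent and identically distributed. We use the following conditions.

(C1) $L$ has a density $f$, $EY^4<\infty$, and $Ee^{c\|L\|}+Ee^{c\|N\|}<\infty$ for some $c>0$.

(C2) The link is $C^1$, its gradient has at most polynomial growth, and for each nonzero $v\in\mathbb R^r$ we have $v^\top\nabla g(S)\ne0$ almost surely.

(C3) The design $f$ is holonomic.

(C4) One of (a), (b) and (c) holds.

For $r=1$, the last part of (C2) says that $g'(S)\neq0$ almost surely. For an analytic link, it says only that the number of indices cannot be reduced. The error may be discrete or supersmooth, and its characteristic function may have zeros.

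**Theorem 2.1.** *Suppose that (C1)–(C3) hold, and fix $I$ and $j$ as above.*

(i) *There is a nonzero Stein symbol. Let $A$ be the unique monic one with the smallest leading monomial.*

(ii) *If $j>p$, then $\mu(A')\ne0$ and $\nu(A)=-\beta_{0,j-p}\,\mu(A')$.*

(iii) *If $j\le p$, then $t_0$ is a nondegenerate zero of $J_C$ for at least one of the finitely many symbols $C=\partial_t^\alpha\partial_\zeta^iA$. If $A'_{t_0}$ is not Stein, one can take $C=A$.*

Let $\gamma$ collect the entries of $\beta$ and of the non-pivot rows of $\Theta$. After reordering, write $\gamma_0=(\gamma_{10},0)$, where $\gamma_{10}$ has no zero entry. Let $\check\gamma$ and $\hat\gamma=(\hat\gamma_1,\hat\gamma_2)$ be the unpenalized and SCAD estimators of Section 3.1.

**Theorem 2.2.** *Suppose that (C1)–(C4) hold, $\lambda\to0$ and $\sqrt n\lambda\to\infty$.*

(i) *Sparsity: with probability tending to one, the pivots and the zero pattern of $\gamma_0$ are recovered exactly. Moreover $\hat\gamma$ then equals the oracle estimator, which is given both and computes the remaining entries by Steps 1–4.*

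(ii) *Asymptotic normality: $\sqrt n(\hat\gamma_1-\gamma_{10})\xrightarrow{L}N(0,\Omega)$, where $\Omega$ is consistently estimated by (A.4).*

Like other oracle theorems, this is a statement about a fixed model. The next result shows that the root-$n$ rate is also locally uniform at typical indices.

Fix $b<\infty$. Let $\mathcal P_\eta$ consist of all models (1.1)–(1.2) with the true design and error law such that

$$EY^4\le b^4,\qquad \|m-m_0\|_{L^2(f)}\le\eta .$$

Their links need only be measurable. Given $I$, call $\Theta_0$ *regular* if, for each $j\le p$ outside $I$, no nonzero symbol $\partial_t^\alpha\partial_\zeta^iA$ other than $A$ is Stein at $t_0$. These symbols have smaller degree than $A$, so none of them is Stein for all $t$. Irregular matrices therefore lie in a proper algebraic set that depends only on $f$ and $I$.

**Theorem 2.3.** *Suppose that (C1)–(C4) hold and that $\Theta_0$ is regular for $I$. Compute $\check\gamma$ by Steps 1–4 with this $I$, and normalize all index matrices by $I$. Then, for some $\eta>0$,*

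$$\lim_{c\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_\eta}P\big(\sqrt n\|\check\gamma-\gamma\|>c\big)=0 .$$

We now turn to converses. Let $f$ be any known density with bounded support. Suppose there is one reading, with $N\sim N(0,\sigma^2\mathbb I_k)$. Take $I=\{1,\dots,r\}$, and let $b$ exceed the supremum of $|m_0|$ on the support. The local minimax constant is

$$\mathcal R(\sigma)=\lim_{\eta\downarrow0}\ \inf\Big\{c:\ \limsup_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathcal P_\eta}P\big(\sqrt n\|\tilde\gamma-\gamma\|>c\big)\le\tfrac14\Big\},$$

where $\tilde\gamma$ ranges over all estimators and $\inf\emptyset=\infty$.

An *instrument* for $\Theta$ is a polynomial $\psi$ with $E\{\psi(L)\mid\Theta^\top X\}=0$. A direction $\dot\gamma=(\dot\Theta,\dot\beta)$, with $\dot\Theta_I=0$, changes the regression function at the rate

$$u_{\dot\gamma}=\nabla g(S)^\top\dot\Theta^\top X+\dot\beta^\top Z .$$

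Let $d^*$ be the least $d$ with the following property: for every $\dot\gamma\ne0$, some instrument $\psi$ for $\Theta_0$ of degree at most $d$ has $Eu_{\dot\gamma}\psi\neq0$. Put $d^*=\infty$ if there is no such $d$.

**Theorem 2.4.** *In this setting there is a Lebesgue null set of index matrices, depending only on $f$, outside which the following hold for every $\beta_0$ and every link satisfying (C2).*

(i) *If $d^*<\infty$, there are constants $c_1,c_2>0$ such that*

$$c_1\sigma^{d^*}\le\mathcal R(\sigma)\le c_2\sigma^{d^*}\quad\text{for all }\sigma\ge1 .$$

*If $d^*=\infty$, then $\mathcal R(\sigma)/\sigma^d\to\infty$ as $\sigma\to\infty$, for every $d$.*

(ii) *If $f$ is holonomic, then $d^*<\infty$.*

(iii) *If some $X_j$ is independent of the other covariates and its density is not holonomic, then $d^*=\infty$.*

*In particular, when $q=0$ and the covariates are independent, $\mathcal R(\sigma)$ grows at most polynomially if and only if $f$ is holonomic.*

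Theorem 2.4 leaves open whether $\mathcal R(\sigma)$ can be infinite at a fixed noise level. It typically is.

**Theorem 2.5.** *Fix $\sigma>0$, $\Theta_0$, $\beta_0$, and a $C^\infty$ link with $v^\top\nabla g\neq0$ almost everywhere for each $v\ne0$. Let $b$ exceed the supremum of $|m_0|$ on the closed unit ball. Give the set $\mathcal F$ of $C^\infty$ densities supported in that ball the $C^\infty$ topology. Then $\mathcal R(\sigma)=\infty$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F$.*

## 3. IMPLEMENTATION

### 3.1. Algorithm

Ties are broken by a fixed rule, and a step that is undefined returns zero.

**Step 1.** Put $K=\lceil\sqrt{\log n}\rceil$. Minimize $\hat Eu^2-2\hat E\,Yu$ over the functions $u=\pi(\Theta^\top x)+\beta^\top z$. Here $\Theta$ has $r$ orthonormal columns, $\pi$ is a polynomial of degree at most $K$, and the coefficients of $\pi$ and the entries of $\beta$ are bounded by $K$. Call the minimizer $\tilde u$ and its matrix $\tilde\Theta$. Unless $I$ is given, let it maximize $|\det\tilde\Theta_I|$.

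**Step 2.** For each $j\notin I$, list the monomial symbols $B_1,B_2,\dots$ in order. Find the first $\ell\le n$ for which

$$\min_c\int_{[0,1]^r}\Big\|\hat\mu\Big(B_{\ell,t}+\sum_{i<\ell}c_iB_{i,t}\Big)\Big\|^2dt\le n^{-1/2}.$$

Let $\hat A$ be the minimizing symbol.

**Step 3.** For $j>p$, put $\check\beta_{j-p}=-\langle\hat\nu(\hat A),\hat\mu(\hat A')\rangle/\|\hat\mu(\hat A')\|^2$.

**Step 4.** For $j\le p$ outside $I$, let $\tilde t$ be row $j$ of $\tilde\Theta\tilde\Theta_I^{-1}$. List the symbols $\partial_t^\alpha\partial_\zeta^i\hat A$ with $|\alpha|+i\le\deg\hat A$ in a fixed order, starting with $\hat A$. Form the estimate $\hat J$ of (2.3) for each. A *candidate* is a point $t$ such that, for one of these $\hat J$,

$$\|t-\tilde t\|\le1,\qquad\nabla\hat J(t)=0,\qquad\hat J(t)\le n^{-1/2},\qquad\nabla^2\hat J(t)\succeq\mathbb I_r/\log n .$$

Find the candidate nearest to $\tilde t$. Among the candidates within $1/\log n$ of it, take the one from the earliest symbol. This is row $j$ of $\check\Theta$.

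**Step 5.** Replace $I$ by the lexicographically first set whose minor in $\check\Theta$ exceeds $n^{-1/4}$ in absolute value. Repeat Steps 2–4 once, obtaining $\check\gamma$.

**Step 6.** Let $\hat\gamma$ minimize $\frac12\|\gamma-\check\gamma\|^2+\sum_ip_\lambda(|\gamma_i|)$, where $p_\lambda$ is the SCAD penalty with $a=3.7$.

### 3.2. Tuning parameters selection

The algorithm has no bandwidth or extrapolation function. Its thresholds depend only on $n$, and $\lambda=n^{-1/4}$ is admissible. These choices are made for the asymptotic theory and are not tuned for small samples. If a parametric holonomic family is assumed for $f$, Stein operators can be derived by hand, as in the next section.

## 4. EXAMPLES

We give exact calculations rather than simulations. Throughout $r=1$, and we write $\theta$ for $\Theta$.

**The design of Wang and Zhang.** Let $X$ be uniform on $[0,1]^p$ and independent of $Z$, and let $g'>0$. Let the $U_j$ be independent with mean zero and variance $\sigma_u^2$, their laws being otherwise unknown. Put $\varphi=x_j(1-x_j)x_l(1-x_l)$ for $j\ne l$. Integration by parts gives

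$$c_{jl}:=E\Big[Y\big(W_j-\tfrac12\big)\big\{W_l(1-W_l)+\sigma_u^2\big\}\Big]=\tfrac12\theta_j\,E\{g'(S)\varphi(X)\}.$$

Hence $\theta_j/\theta_l=c_{jl}/c_{lj}$ whenever $\theta_l\ne0$. A ratio of two sample means estimates the index, using only the error variance.

**The exponent for the cube.** Let $q=0$ and $g'>0$. The cubic instruments $(\theta_l\partial_j-\theta_j\partial_l)\varphi$ show that $d^*\le3$. We claim equality when the $\theta_j$ are rationally independent.

Rescale the cube to $[-1,1]^p$, tilt the law by $e^{\tau S}$, and put $y_j=\tau\theta_j$. The coordinates remain independent, with

$$EX_j=\coth y_j-1/y_j,\qquad EX_j^2=1-2(EX_j)/y_j .$$

An instrument has mean zero under every tilt. The functions $\coth(\tau\theta_j)$ are algebraically independent over the rational functions of $\tau$, so comparing coefficients shows that a quadratic instrument is zero.

Thus, for almost every $\theta$, the local minimax error has order $\sigma^3/\sqrt n$. For the uniform law on a ball, linear instruments give the order $\sigma/\sqrt n$.

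**A normal mixture.** Let $f$ be the equal mixture of $N(a,\mathbb I_p)$ and $N(-a,\mathbb I_p)$, with $a\ne0$. For every $w$, the operator

$$B=(\partial_w-w^\top x)^2-(w^\top a)^2$$

is Stein for both components. If $m=\tanh(a^\top x)$, then $mf$ is a linear combination of the components. So $\nu(B)=0$ for *every* $w$, and this equation says nothing about the index. However, $B'=2(\partial_w-w^\top x)$ is Stein exactly when $w\perp a$, which identifies it. This is why Theorem 2.1(iii) uses derivatives of the symbol.

**A non-holonomic design.** The logistic density has infinitely many complex poles, whereas a solution of a linear differential equation with polynomial coefficients has only finitely many singular points. In a bounded design, one independent index covariate with a truncated logistic law therefore gives $d^*=\infty$ for almost every $\theta$.

## 5. CONCLUSION

Under (C1)–(C4), root-$n$ estimation and oracle variable selection are possible with an unknown link, any number of indices and errors in all covariates. The converses show that this comes from the algebraic structure of the design. Knowing the design, or knowing that it is smooth, is not enough.

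We do not claim semiparametric efficiency. For complicated designs the operators have high degree, and large samples may be needed. Discrete covariates and growing dimension are not covered. The equivalence in Theorem 2.4 concerns growth in $\sigma$; describing exactly which designs have $\mathcal R(\sigma)<\infty$ at one fixed $\sigma$ remains open.

## REFERENCES

Azmoodeh, E., Gasbarra, D. and Gaunt, R. (2022). Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2:25–75.

Batenkov, D. (2009). Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 25:105001.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80:1337–1385.

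Bréhard, F., Joldes, M. and Lasserre, J.-B. (2019). On moment problems with holonomic functions. *Proceedings of ISSAC 2019*.

Carroll, R., Fan, J., Gijbels, I. and Wand, M. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92:477–489.

Carroll, R. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association*, 87:1040–1050.

Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

Dong, H., Otsu, T. and Taylor, L. (2021). Average derivative estimation under measurement error. *Econometric Theory*, 37:1004–1033.

Evdokimov, K. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

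Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics*, 21:1900–1925.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *The Annals of Statistics*, 35:2143–2172.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15:99–116.

Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35:2361–2380.

Lipshitz, L. (1989). D-finite power series. *Journal of Algebra*, 122:353–373.

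Stoker, T. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54:1461–1481.

Wang, Z. and Zhang, X. (to appear). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*.

Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103:137–161.

Yang, Z., Balasubramanian, K. and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

## APPENDIX

The letter $h$ denotes a polynomial unless stated otherwise, and expectations of functions of $x$ are taken at $x=L$. We repeatedly use the fact that polynomials are dense in $L^2$ of any law with an exponential moment.

### Proof of Theorem 2.1

**Part (i).** Let $f_1,\dots,f_R$ be a basis of the space in Definition 2.1. Each of the $R+1$ functions $\partial^i_{w(t)}f$, $0\le i\le R$, is a combination of $f_1,\dots,f_R$ with coefficients rational in $x$ and polynomial in $t$. The coefficient vectors are linearly dependent over $\mathbb R(x,t)$. Clearing denominators gives polynomials $b_i(x,t)$, not all zero, such that

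$$\sum_{i=0}^Rb_i(x,t)\,\partial^i_{w(t)}f=0\quad\text{on }\{P\ne0\},\text{ for every }t .$$

Define $C_th=\sum_i(-\partial_{w(t)})^i(b_iP^Rh)$. Its symbol is nonzero, because the top coefficient is $\pm b_iP^R$ for the largest $i$ with $b_i\ne0$.

Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. For $h\in C_c^\infty$, integration by parts gives $\int f\,C_t\{\chi(P/\epsilon)h\}=0$. The derivatives of order at most $R$ of $y^R\chi(y/\epsilon)$ are locally bounded uniformly in $\epsilon\le1$. For $y\neq0$ they converge to those of $y^R$. Dominated convergence gives $EC_th=0$. A cutoff at infinity extends this to polynomial $h$, since $L$ has all moments. So $C$ is a Stein symbol.

The symbol $A$ is unique, since the difference of two such symbols would have a smaller leading monomial. Multiplication by a nonzero polynomial $a$ is never Stein, because $Ea^2>0$. Hence $A'\ne0$. As $A'$ has smaller degree than $A$, it is not a Stein symbol.

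**Two observations.** Let $B=\sum_ia_i(x)\partial_w^i$, and let $\Pi$ be a linear map with $\Pi w=0$. Then $B\{\pi(\Pi x)h\}=\pi(\Pi x)Bh$ for every polynomial $\pi$. By density of polynomials,

$$B\text{ Stein}\ \Longrightarrow\ E(Bh\mid\Pi L)=0\ \text{ for all }h.\tag{A.1}$$

Next let $w=w(t_0)$ and $v\ne0$. Then

$$E\{v^\top\nabla g(S)\,Bh\}=0\text{ for all }h\ \Longrightarrow\ B\text{ is Stein}.\tag{A.2}$$

Indeed, replacing $h$ by $\pi(S)h$ shows that $v^\top\nabla g(S)\,E(Bh\mid S)=0$ almost surely. The first factor is almost surely nonzero by (C2).

**Part (ii).** We have seen that $\mu(A')\neq0$. The function $m_0-\beta_{0,j-p}x_j$ does not depend on $x_j$, so it is orthogonal to $Ah$ by (A.1). Also $A(x_jh)=x_jAh+A'h$, so $E\,x_jAh=-EA'h$. This proves the identity. Only square integrability of the link was used.

**Part (iii).** We first find $C$ in the list such that $C_{t_0}$ is Stein and $C'_{t_0}$ is not. Let $\alpha$ have minimal length subject to $\partial_t^\alpha A(\cdot,t_0,\cdot)\ne0$. Apply $\partial_t^\alpha$ at $t_0$ to the identity $EA_th=0$. Any term in which a derivative falls on $\partial_{w(t)}^i$ contains a lower $t$-derivative of a coefficient of $A$, and so vanishes. Therefore $\partial_t^\alpha A$ is Stein at $t_0$.

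Repeated differentiation in $\zeta$ eventually turns this operator into multiplication by a nonzero polynomial, which is not Stein. Let $C$ be the last symbol in this chain before the first one that is not Stein at $t_0$. If $A'_{t_0}$ is not Stein, then $C=A$.

By (A.1), $E(C_{t_0}h\mid S,Z)=0$, so $J_C(t_0)=0$. For $v\ne0$, let $\dot C$ be the derivative of the operator $C_t$ at $t_0$ in the direction $v$. Then

$$v^\top\nabla^2J_C(t_0)v=2\|\mu(\dot C)\|^2+2\|\nu(\dot C)\|^2 .$$

Suppose this is zero. For a polynomial $\pi(s,z)$, evaluated at $s=\Theta_0^\top x$, the Leibniz rule gives

$$C_t(\pi h)=\pi\,C_th-(t-t_0)^\top\nabla_s\pi\;C'_th+O(\|t-t_0\|^2).$$

Differentiate in the direction $v$, take expectations, and use $\mu(\dot C)=0$. This gives

$$E\{\pi\,\dot Ch\}=E\{v^\top\nabla_s\pi\;C'_{t_0}h\}.\tag{A.3}$$

The identity also holds for $\pi=e^{\mathrm i\xi^\top s}$, because both sides are analytic in $\xi$ near $\mathbb R^r$ and have the same Taylor series at zero. Fourier inversion extends it to $\pi\in C_c^\infty(\mathbb R^r)$. Mollification and a cutoff then extend it to $\pi=g$, by (C1) and (C2).

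Thus (A.3) holds for $\pi=m_0$. In that case its left side is zero, since $\nu(\dot C)=0$. By (A.2), $C'_{t_0}$ is Stein, a contradiction. □

### Two lemmas

Let $\mathbb B$ be the Banach algebra of power series $G=\sum_aG_a\xi^a$ with norm $\sum_a|G_a|\delta^{|a|}$. Put $O=(1,Y,D')e^{\xi^\top D}$, omitting $D'$ in cases (a) and (c). This is a vector with entries in $\mathbb B$, and $\bar O$ denotes its sample mean.

Call a statistic *smooth* if, with probability tending to one, it equals $\Phi(\bar O)$ for a fixed map $\Phi$ that is continuously Fréchet differentiable near $EO$. Its *target* is $\Phi(EO)$.

**Lemma A.1.** *Assume (C1) and (C4), and let $\delta$ be small. Then $E\|O\|^2<\infty$ and $\|\bar O-EO\|=O_p(n^{-1/2})$. The statistics $\hat F$, $\hat F_Y$, $\hat\mu(B)$ and $\hat\nu(B)$ are smooth, with targets $F$, $F_Y$, $\mu(B)$ and $\nu(B)$. Their errors are $O_p(n^{-1/2})$ uniformly over $\mathcal P_\eta$.*

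**Proof.** We have $\|e^{\xi^\top D}\|=e^{\delta|D|_1}$ and $\delta^{|a|}|D^a|/a!\le2^{-|a|}e^{2\delta|D|_1}$. Summing the standard deviations of the coefficients gives

$$E\|\bar O-EO\|\lesssim n^{-1/2}\big\{E(1+|Y|+|D'|_1)^2e^{4\delta|D|_1}\big\}^{1/2}.$$

For small $\delta$ the last expectation is finite, and bounded over $\mathcal P_\eta$. It also bounds $E\|O\|^2$.

Decrease $\delta$ until $Ee^{\xi^\top D}$ and $Ee^{\xi^\top N}$ are within $1/2$ of $1$ in $\mathbb B$, and hence invertible. Products, inverses and exponentials are smooth maps in a Banach algebra, and the integral in (b) is a bounded linear map. So $\hat F$ and $\hat F_Y$ are smooth. Uniformity holds because the factor $\hat F/\hat M$ does not involve $Y$.

Finally, $|\partial^aG(0)|\le a!\,\delta^{-|a|}\|G\|$. Given the weights in (2.2), $\mu(B)$ and $\nu(B)$ are therefore bounded linear functions of $F$ and $F_Y$. □

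A finite-dimensional smooth statistic thus equals its target plus $n^{-1}\sum_i\Phi'(EO)(O_i-EO)+o_p(n^{-1/2})$. It is asymptotically normal. By continuity of $\Phi'$ and $E\|O\|^2<\infty$, its asymptotic covariance is consistently estimated by

$$\hat\Omega=\frac1n\sum_{i=1}^n\big\{\Phi'(\bar O)(O_i-\bar O)\big\}^{\otimes2}.\tag{A.4}$$

For our estimator, $\Phi$ is obtained by holding the discrete choices of the algorithm fixed.

**Lemma A.2.** *Assume (C1) and (C2).*

(i) *Let $u_n=g_n(\Theta_n^\top x)+\beta_n^\top z$, with $g_n$ measurable and $\Theta_n$ of rank $r$. If $u_n\to m_0$ in $L^2(f)$, then $\beta_n\to\beta_0$ and the column space of $\Theta_n$ converges to that of $\Theta_0$.*

(ii) *Under (C4), $\|\tilde u-m_0\|_{L^2(f)}\le2\|m-m_0\|_{L^2(f)}+o_p(1)$, uniformly over $\mathcal P_\eta$.*

**Proof.** (i) For $y\in\mathbb R^k$ put $f_y(x)=\min\{f(x),f(x+y)\}$ and $\Delta_yu(x)=u(x+y)-u(x)$. Uniformly in $y$,

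$$\int|\Delta_yu_n-\Delta_ym_0|\,f_y\le2\|u_n-m_0\|_{L^1(f)}\to0.\tag{A.5}$$

Take $y=\tau e_j$ with $j>p$, and $\tau\neq0$ so small that $\int f_y>0$. This gives $\beta_n\to\beta_0$.

Make the columns of $\Theta_n$ orthonormal, and let $\Theta_*$ be a subsequential limit. Any $w\in\mathbb R^p$ orthogonal to $\Theta_*$ is a limit of vectors $w_n$ orthogonal to $\Theta_n$, and $\Delta_{\tau w_n}u_n=0$. The integral $\int\min\{1,|\Delta_ym_0|\}f_y$ is continuous in $y$. By (A.5), it vanishes at $y=\tau w$ for every $\tau$. Consequently

$$P\{\Delta_{\tau w}m_0(L)\ne0\}\le P\{f(L+\tau w)=0\}\le\int|f(x+\tau w)-f(x)|\,dx\to0\qquad(\tau\to0).$$

So $w^\top\Theta_0\nabla g(S)=0$ almost surely, and $\Theta_0^\top w=0$ by (C2). The column spaces of $\Theta_0$ and $\Theta_*$ have the same dimension, so they are equal.

(ii) The polynomials $u$ and $u^2$ in Step 1 have degree at most $2K$, and their coefficients have absolute sum $e^{O(K)}$. By Lemma A.1, the criterion differs from $\|u-m\|^2-\|m\|^2$ by at most $e^{O(K\log K)}O_p(n^{-1/2})=o_p(1)$, uniformly in $u$. The classes in Step 1 contain a sequence converging to $m_0$. Hence $\|\tilde u-m\|\le\|m_0-m\|+o_p(1)$. □

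### Proof of Theorem 2.2

Statements about random objects in this proof hold with probability tending to one. First fix any $I$ for which $\Theta_{0,I}$ is invertible.

**Steps 2 and 3.** Let $B_{\ell_0}$ be the leading monomial of $A$. The functions $t\mapsto\mu(B_{i,t})$, $i<\ell_0$, are linearly independent in $L^2([0,1]^r;\ell^2)$. So the minimum in Step 2 has a positive limit for $\ell<\ell_0$. For $\ell=\ell_0$ it is $O_p(n^{-1})$. The search therefore stops at $\ell_0$.

The limiting Gram matrix is invertible, so $\hat A$ is smooth with target $A$. By Theorem 2.1(ii), $\check\beta$ is smooth with target $\beta_0$. The coefficients of each $\hat J_C$ are smooth, with those of $J_C$ as targets.

**Step 4.** We use two facts about a real polynomial $J$ with nonempty zero set $\mathcal Z$ (Bochnak et al, 1998, Chapter 2):

- $\mathcal Z$ has finitely many connected components, and hence finitely many isolated points.
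- On a compact ball, $\operatorname{dist}(t,\mathcal Z)\le c|J(t)|^\kappa$ for some $c>0$ and $\kappa\in(0,1]$. This is the Łojasiewicz inequality.

Call $C$ *good* if $t_0$ is a nondegenerate zero of $J_C$. Good symbols exist by Theorem 2.1(iii). By the first fact, there is a closed ball $\mathcal U$ centred at $t_0$ whose double contains no other nondegenerate zero of any $J_C$ in the list.

Suppose $C$ is good. By the implicit function theorem, $\hat J_C$ has a unique critical point $\hat t_C$ in a fixed neighbourhood of $t_0$, and $\hat t_C$ is smooth with target $t_0$. At this point $\hat J_C$ is the squared norm of an $O_p(n^{-1/2})$ vector, and its Hessian has a positive definite limit. Also $\tilde t\to t_0$ in probability by Lemma A.2. So $\hat t_C$ is a candidate.

Conversely, let $t\in\mathcal U$ be a candidate from any symbol $C$. Then $J_C(t)=O_p(n^{-1/2})$. By the second fact, $J_C$ has a zero $t^*$ within $O_p(n^{-\kappa/2})$ of $t$. It follows that

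$$\nabla^2J_C(t^*)\succeq\{1/\log n-O_p(n^{-\kappa/2})\}\,\mathbb I_r\succ0 .$$

Hence $t^*=t_0$, the symbol $C$ is good, and $t=\hat t_C$.

The candidates in $\mathcal U$ are therefore exactly the points $\hat t_C$ with $C$ good, and all are within $O_p(n^{-1/2})$ of $t_0$. Step 4 returns $\hat t_C$ for the first good $C$. This is a smooth statistic with target $t_0$.

**Steps 5 and 6.** By Lemma A.2, the set $I$ chosen in Step 1 has $\Theta_{0,I}$ invertible. There are finitely many such sets, so the first pass estimates every minor with error $O_p(n^{-1/2})$. Step 5 thus finds the true pivots, and $\check\gamma$ is smooth with target $\gamma_0$.

The SCAD solution is $\hat\gamma_i=0$ if $|\check\gamma_i|\le\lambda$, and $\hat\gamma_i=\check\gamma_i$ if $|\check\gamma_i|>3.7\lambda$ (Fan and Li, 2001). The conditions on $\lambda$ give (i). In particular $\hat\gamma_1$ is smooth, which gives (ii). □

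### Proof of Theorem 2.3

Step 2 does not involve $Y$, so it behaves identically throughout $\mathcal P_\eta$. The identity of Theorem 2.1(ii) holds for every model in $\mathcal P_\eta$. Lemma A.1 therefore proves the claim for $\check\beta$.

Now fix $j\le p$. For a model with regression function $m$, write $t_m$ for row $j$ of its index matrix and $J_{A,m}$ for its criterion. By (A.1), $J_{A,m}(t_m)=0$. The coefficients of $J_{A,m}$ are continuous in $m\in L^2(f)$.

Use regularity, Theorem 2.1(iii) and Lemma A.2 to choose first a ball $\mathcal U$ of radius $\varrho<1$ about $t_0$, and then $\eta$, so that the following hold uniformly over $\mathcal P_\eta$:

- $\nabla^2J_{A,m}\succeq c\,\mathbb I_r$ on $\mathcal U$, for some $c>0$;
- $\|\mu(C_t)\|\ge c$ on $\mathcal U$, for every nonzero derivative $C\ne A$;
- $\|t_m-t_0\|<\varrho/8$, and $\|\tilde t-t_0\|<\varrho/4$ with probability tending to one.

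All estimated coefficients have uniform error $O_p(n^{-1/2})$. On $\mathcal U$, the nonzero derivatives $C\neq A$ therefore fail the test $\hat J\le n^{-1/2}$. The derivatives that vanish identically fail the Hessian test.

By strong convexity, $\hat J_A$ has exactly one critical point in $\mathcal U$, at distance $O_p(n^{-1/2})$ from $t_m$. There $\hat J_A=O_p(n^{-1})$, so it is a candidate. It is closer to $\tilde t$ than any point outside $\mathcal U$, so Step 4 returns it. □

### Proof of Theorem 2.4

**Upper bound in (i).** The instruments of degree at most $d$ form the kernel of the linear map

$$\psi\mapsto\big(E\,\psi(L)(\Theta^\top X)^a\big)_{a\in\mathbb N^r}.\tag{A.6}$$

Its matrix has finitely many columns, and its entries are polynomials in $\Theta$. Its rank is maximal off a proper algebraic set. Exclude these sets for all $d$. By Cramer's rule, each instrument for $\Theta_0$ then extends to a smooth family of instruments for nearby $\Theta$, with the same degree bound.

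Take $d=d^*$. Choose a vector $\psi_\Theta$ of $\dim\gamma$ such families for which $\dot\gamma\mapsto Eu_{\dot\gamma}\psi_{\Theta_0}$ is invertible. Put

$$G_m(\gamma)=E\{(m-\beta^\top Z)\psi_\Theta\}.$$

This vanishes at the parameter of $m$. Differentiating the identity $E\{g(\Theta^\top X)\psi_\Theta\}=0$ shows that the derivative of $G_{m_0}$ at $\gamma_0$ is $\dot\gamma\mapsto-Eu_{\dot\gamma}\psi_{\Theta_0}$.

Hence there are a closed ball $\mathcal U$ about $\gamma_0$ and constants $c,\eta>0$, none depending on $\sigma$, such that throughout $\mathcal P_\eta$

$$\|G_m(\gamma)-G_m(\gamma')\|\ge c\|\gamma-\gamma'\|\qquad(\gamma,\gamma'\in\mathcal U).$$

By Lemma A.2(i), the parameter of $m$ lies in $\mathcal U$ if $\eta$ is small.

Estimate $EY\psi_\Theta$ by (2.1), compute $EZ\psi_\Theta^\top$ from the known $f$, and minimize $\|\hat G\|$ over $\mathcal U$. The resulting error is at most a constant times

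$$\sum_{|a|\le d}|\hat E\,YL^a-EYL^a| .$$

Here $\hat E\,YL^a$ is the sample mean of $Y\sigma^{|a|}\mathrm{He}_a(D/\sigma)$, where $\mathrm{He}_a$ is the Hermite polynomial. It is unbiased, with variance $O(\sigma^{2|a|}/n)$ for $\sigma\ge1$. Markov's inequality gives $\mathcal R(\sigma)\le c_2\sigma^{d^*}$.

**Lower bound in (i).** Take any $\dot\gamma\ne0$ and any smooth $\pi$ on $\mathbb R^r$, and put $\rho=u_{\dot\gamma}-\pi(S)$. Let $m_\epsilon$ have parameter $\gamma_0+\epsilon\dot\gamma$ and link $g-\epsilon\pi$. Then $m_\epsilon=m_0+\epsilon\rho+o(\epsilon)$, uniformly on the support.

Let $Y=\pm b$ with conditional probabilities $(1\pm m_\epsilon/b)/2$. For small $\epsilon$ these models lie in $\mathcal P_\eta$. The chi-square divergence between the laws of $(Y,D)$ at $\epsilon$ and at $0$ is

$$E\,\frac{\{E(m_\epsilon-m_0\mid D)\}^2}{b^2-\{E(m_0\mid D)\}^2}\le\frac{\epsilon^2\{Q(\rho)+o(1)\}}{b^2-\sup m_0^2},\qquad Q(\rho)=E\{E(\rho\mid D)\}^2 .$$

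For $Q'>Q(\rho)$ take $\epsilon=c/\sqrt{nQ'}$, with $c$ small and depending only on $b^2-\sup m_0^2$. For large $n$, the two sample laws are within $1/4$ in total variation. Under one of them, any estimator errs by at least $\epsilon\|\dot\gamma\|/2$ with probability at least $3/8$. Letting $Q'\downarrow Q(\rho)$ gives

$$\mathcal R(\sigma)\ge\tfrac c2\,\|\dot\gamma\|\,Q(\rho)^{-1/2}.\tag{A.7}$$

Let $\|L\|\le R_0$, let $\phi$ be the standard normal density, and put $e(y,x)=\exp(y^\top x-\|x\|^2/2)$. The density of $D/\sigma$ is $\phi(y)Ee(y,L/\sigma)$. Bounding it from below gives

$$Q(\rho)\le\int\phi(y)\,e^{R_0\|y\|/\sigma+R_0^2/(2\sigma^2)}\Big\{\int\rho(x)f(x)\,e(y,x/\sigma)\,dx\Big\}^2dy.\tag{A.8}$$

Now let $0\le d<d^*$. Some $u_{\dot\gamma}$ with $\dot\gamma\ne0$ is orthogonal to the kernel of (A.6). On polynomials of degree at most $d$, the functional $\psi\mapsto Eu_{\dot\gamma}\psi$ is then a finite combination of the rows of (A.6). So there is a polynomial $\pi$ for which $\rho$ is orthogonal to all polynomials of degree at most $d$.

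Subtract from $e(y,x/\sigma)$ its Taylor polynomial of degree $d$ in $x$. For $\sigma\ge1$, the inner integral in (A.8) is then

$$O\{\sigma^{-d-1}(1+\|y\|)^{d+1}e^{R_0\|y\|}\}.$$

Thus $Q(\rho)=O(\sigma^{-2d-2})$, and (A.7) gives $\mathcal R(\sigma)\gtrsim\sigma^{d+1}$. Take $d=d^*-1$ if $d^*$ is finite, and $d$ arbitrary otherwise.

**Part (ii).** Exclude the irregular matrices. Suppose $u_{\dot\gamma}$ is orthogonal to all instruments.

For $j>p$, $Ah$ is an instrument by (A.1). As in the proof of Theorem 2.1(ii), $Eu_{\dot\gamma}Ah=-\dot\beta_{j-p}EA'h$. So $\dot\beta=0$.

For $r<j\le p$, $A_{t_0}h$ is an instrument. Let $v$ be row $j$ of $\dot\Theta$, so that $\dot\Theta^\top w(t_0)=v$. Then

$$A_{t_0}(h\,\dot\Theta^\top x)=(\dot\Theta^\top x)A_{t_0}h+v\,A'_{t_0}h .$$

Multiply by $\nabla g(S)^\top$ and take expectations. The left side vanishes by (A.1), and the first term on the right vanishes by assumption. So $E\{v^\top\nabla g(S)A'_{t_0}h\}=0$ for all $h$. By regularity $A'_{t_0}$ is not Stein, and (A.2) forces $v=0$. Hence $\dot\gamma=0$.

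The directions $\dot\gamma$ for which $u_{\dot\gamma}$ is orthogonal to all instruments of degree at most $d$ form a decreasing sequence of finite-dimensional spaces. Their intersection is zero, so one of them is zero.

**Part (iii).** Adding $\Theta_0H$ to $\dot\Theta$, for an $r\times r$ matrix $H$, changes $u_{\dot\gamma}$ by a function of $S$. So $d^*$ does not depend on which rows are normalized. Null sets of column spaces do not depend on this either. We may therefore assume $j=p$. Let $f_p$ be the density of $X_p$, $M(y)=Ee^{yX_p}$, and $\tau\in\mathbb R^r$ the last row of $\Theta$.

Call $\Theta$ *exceptional* if one of its instruments has $E(\psi X_p\mid\Theta^\top X)\ne0$. If $\Theta_0$ is not exceptional, then $v^\top\nabla g(S)X_p$ is orthogonal to every instrument, and $d^*=\infty$.

The exceptional set is Borel. Indeed, it is the set where, for some $d$, appending the rows $E\,\psi X_p(\Theta^\top X)^a$ raises the rank of (A.6). By Fubini's theorem, it suffices to fix the other rows of $\Theta$ and show that the exceptional $\tau$ form a null set.

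Suppose instead that they have positive measure for some degree bound $d$. Write $\Theta^\top X=S'+\tau X_p$. Let $n_1,\dots,n_R$ be a basis of the space of functions $\xi\mapsto E\,he^{\xi^\top S'}$, where $h$ has degree at most $d$ and does not involve $x_p$. For exceptional $\tau$, expand the instrument in powers of $x_p$. Independence gives constants $c_{i\ell}$ such that

$$0=E\,\psi e^{\xi^\top\Theta^\top X}=\sum_{i\le d,\ \ell\le R}c_{i\ell}\,M^{(i)}(\xi^\top\tau)\,n_\ell(\xi)\quad\text{for all }\xi.\tag{A.9}$$

The same sum with $M^{(i+1)}$ in place of $M^{(i)}$ equals $E\,\psi X_pe^{\xi^\top\Theta^\top X}$, which is not identically zero. So the $c_{i\ell}$ are not all zero.

The Taylor coefficients in $\xi$ of the functions $M^{(i)}(\xi^\top\tau)n_\ell(\xi)$ are polynomials in $\tau$. Every maximal minor of their coefficient matrix vanishes on a set of positive measure, and hence identically. Therefore (A.9) holds for all $\tau$ and $\xi$, with polynomial coefficients $c_{i\ell}(\tau)$ that are not all zero.

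The $n_\ell$ are linearly independent. So we can fix $\xi\ne0$ for which the polynomials $\sum_\ell c_{i\ell}(\tau)n_\ell(\xi)$ are not all zero. Restrict $\tau$ to a line parallel to $\xi$ on which they are still not all zero. This gives a nontrivial equation $\sum_ic_i(y)M^{(i)}(y)=0$ with polynomial coefficients. Inverting the Laplace transform,

$$\sum_ic_i(-\partial)(x^if_p)=0$$

in the sense of distributions.

This is a nontrivial linear differential equation with polynomial coefficients. Away from the zeros of its leading coefficient, $f_p$ is smooth, and every derivative is a rational combination of finitely many of them. So $f_p$ is holonomic, a contradiction.

The final assertion follows from (i)–(iii), because a product of holonomic marginal densities is holonomic. □

### Proof of Theorem 2.5

The space $\mathcal F$ is a closed subset of a Fréchet space, so Baire's theorem applies. Fix $\dot\gamma\ne0$ and write $u=u_{\dot\gamma}$. Let $\mathcal O_i$ be the set of $f\in\mathcal F$ for which some smooth $\pi$ makes the right side of (A.8), with $R_0=1$, smaller than $1/i$. Each $\mathcal O_i$ is open. By (A.7), $\mathcal R(\sigma)=\infty$ on $\bigcap_i\mathcal O_i$. It remains to show that each $\mathcal O_i$ is dense.

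Fix $f\in\mathcal F$ and an integer $\ell\ge1$. Let $s_1$ be the first coordinate of $\Theta_0^\top x$. For large $\omega$ put

$$f_\omega=c_\omega f\,(1+\omega^{-\ell}u\cos\omega s_1),\qquad\pi_\omega=2\omega^\ell\cos\omega s_1,$$

where $c_\omega\to1$ is the normalizing constant. Then $f_\omega\in\mathcal F$ and $f_\omega\to f$ in $C^{\ell-1}$. Moreover

$$(u-\pi_\omega)f_\omega=c_\omega f\,\big\{(\omega^{-\ell}u^2-2\omega^\ell)\cos\omega s_1-u\cos2\omega s_1\big\}.$$

Integrate by parts $\ell+1$ times along the first column of $\Theta_0$. The inner integral in (A.8) is then

$$O\{\omega^{-1}(1+\|y\|)^{\ell+1}e^{\|y\|/\sigma}\}.$$

Hence $f_\omega\in\mathcal O_i$ for large $\omega$. Since $\ell$ is arbitrary, $\mathcal O_i$ is dense. □
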